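\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\bf CUR Low Rank Approximation of Any Matrix at Sublinear Cost, Accurate at All but Few Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm for an $n\times n$ matrix has {\em sublinear cost} if it reads and processes far fewer than $n^2$ numbers. It cannot compute close Low Rank Approximation {\em (LRA)} of every matrix that admits one, because a few large entries can remain unseen. Hence the accuracy of sublinear cost Cross-Approximation {\em (C--A)} has been proved only for special inputs. We prove that, for every input, few entries are all that is lost, and we determine how few. Suitably pivoted C--A iterations read $\tilde O(nr+rn^2/s)$ entries of any matrix of numerical rank $r$ and output CUR LRA that is accurate at all but $s$ entries. Thus, after reading about as many entries as the output has, they miss at most $n$ entries out of $n^2$. Their entrywise error can be brought within a factor $\tilde O(\sqrt r)$ of the optimum for rank $r$. This factor and the trade-off between $s$ and the number of entries read are optimal up to logarithms. A second algorithm outputs a matrix of rank at most $r$ whose Frobenius error outside $s$ entries is within a factor $1+\epsilon$ of the optimum, up to an exponentially small additive term. As an application we prove accuracy of the Superfast Multipole Method: $\tilde O(nr/\delta)$ entries of any $r$-HSS matrix suffice to approximate all but $\delta n$ coordinates of its product with every vector.
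\end{abstract}

\section{Introduction}

{\bf 1.1. LRA problem.}
An LRA of rank $r$ represents an $m\times n$ matrix $W$ by $(m+n)r$ numbers, and one would like to compute it from a comparable number of entries of $W$. C--A iterations \cite{T00}, \cite{B00}, \cite{GOSTZ10} do this routinely in practice. In the worst case the task is impossible: an algorithm that skips an entry cannot tell the zero matrix from a matrix of rank one supported at that entry.

Luan, Pan, and Svadlenka \cite{LPS19} ask for a theory that reconciles these two facts. They give sublinear cost guarantees for Symmetric Positive Semidefinite (SPSD) matrices and for matrices very close to rank $r$, the latter with a nondegenerate start. They also apply C--A to the off-diagonal blocks arising in the Fast Multipole Method (FMM) \cite{GR87}, and they support the resulting {\em Superfast Multipole Method} by experiments.

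The counterexample above spoils one entry out of $mn$. This suggests keeping the input arbitrary and asking a quantitative question. {\em If an algorithm reads $Q$ entries of a matrix that admits LRA, at how many entries must its output be inaccurate?}

\medskip
{\bf 1.2. Our results.}
The answer is $rmn/Q$, up to logarithmic factors, once $Q$ exceeds the size of the output by such a factor. In this summary $m=n$, and $\tilde O$ hides logarithmic factors.

Main Result 1 concerns C--A iterations that choose pivots by maximizing a regularized volume and, when they stall, test the residual at random positions. They read $O(r\log r)$ rows and columns and $\tilde O(rn^2/s)$ further entries. At all but $s$ entries their error is $O(\sigma_{r+1}(W))$, the order of the bound of \cite{LPS19} for SPSD inputs. Alternatively it is $O(\sqrt r\log r)$ times the least entrywise error of any matrix of rank $r$. The user supplies a tolerance of the corresponding size but need not know $r$. The cost does not depend on the norm, the coherence, or the condition number of $W$.

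Main Result 2 concerns the Frobenius norm. With the same dependence on $n$ and $s$ we compute CUR LRA of rank at most $r$ whose squared error outside $s$ entries is at most $(1+\epsilon)(\|W-W_r\|_F^2+\xi\|W\|_F^2)$. Here $W_r$ is the optimal approximation, and the number of entries read is nearly linear in $\log(1/\xi)$.

In the Appendix we prove that the terms $nr$ and $rn^2/s$ and the factor $\sqrt r$ are necessary, up to logarithms. We also prove that a deterministic algorithm can be forced to miss about $n$ times as many entries. Our iterations match that bound when their test positions are fixed in advance.

Finally we prove that the Superfast Multipole Method, run with our iterations, is accurate in all but $\delta n$ rows of every matrix close to an $r$-HSS matrix. It reads $\tilde O(nr/\delta)$ entries and needs no kernel, no geometry, and no matrix-by-vector products.

These results have limits. The exceptional entries are not located, and their errors can be arbitrarily large; this is unavoidable. Main Result 2 reads a number of rows quadratic in $r$, which we do not claim to be optimal. The fixed test set of the deterministic variant is shown to exist by a probabilistic argument.

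\medskip
{\bf 1.3. Related works.}
Entrywise bounds for generators of maximal volume appear in \cite{GT01}, \cite{OZ18}, and recently \cite{Sk26}. Woodruff and Yasuda \cite{WY23} obtain a factor of about $\sqrt r$ for entrywise column selection. For general matrices these methods access the whole input. Sublinear cost guarantees are known for SPSD matrices \cite{MW17}, \cite{LPS19}, \cite{BCW20} and under incoherence or related assumptions \cite{CD13}, \cite{KS14}, \cite{CY24}. For arbitrary inputs, hierarchical approximation has been analyzed by using matrix-by-vector products \cite{A25}.

The closest results free of such assumptions concern partial matrix completion. The bounds of \cite{SAJ04} give up a fraction of order $nr/Q$ of the entries at best, and the fast algorithm of \cite{KLLST23} gives up a small constant fraction of the rows and columns. Our fraction is $\tilde O(r/Q)$.

For matrices of rank exactly $r$ that fraction is easy to reach. One probes the residual at random and pivots on any nonzero entry found, which can happen only $r$ times. This is Angluin's simulation of equivalence queries \cite{A88}, and related probing is used for exact completion in \cite{KS14} and \cite{RP20}. Random probes are also a known heuristic in C--A \cite{S14}. The difficulty is noise, which pivoting can amplify exponentially and which destroys the count by rank. We know of no earlier bound of our type for noisy inputs.

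Our vertical step is a regularized form of the greedy rule of \cite{MO18}, and our count of pivots adapts the eluder dimension argument of \cite{RV13}. Main Result 2 combines residual sampling (cf.\ \cite{DRVW06}, \cite{GW26}), the randomized projections of online PCA \cite{WK08}, a log-determinant regularizer (cf.\ \cite{C14}), and weighted least squares \cite{CM17}.

\medskip
{\bf 1.4. Organization of the paper.}
Part I (Sections \ref{sdef}--\ref{sca}) contains definitions and our C--A iterations. In Part II (Sections \ref{smain}--\ref{scost}) we state and prove the two main results. Part III (Sections \ref{sdet} and \ref{sfmm}) treats fixed tests, incoherent inputs, and FMM. The lower bounds are in the Appendix.

\bigskip
{\bf \large PART I. BACKGROUND MATERIAL}

\section{Basic definitions and three known bounds}\label{sdef}

Matrices are real, and $W_{\I,\J}$, $W_{\I,:}$, $W_{:,\J}$ denote submatrices. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_C$ for the spectral, Frobenius, and Chebyshev (largest entry) norms. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros, and $W_r$ is the SVD of $W$ truncated to rank $r$. Let
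$$\eta_r(W):=\min\{\|W-A\|_C:\ {\rm rank}(A)\le r\}.$$
For an $m\times n$ matrix $E$, let $\|E\|_{F,\delta}$ be its Frobenius norm after its $\lfloor\delta mn\rfloor$ entries of largest modulus have been set to zero.

We assume exact arithmetic. Reading an entry or drawing a random position or number costs one operation, and the SVD of a $k\times k$ matrix costs $O(k^3)$.

\begin{theorem}\label{thknown}
(i) {\rm (Chernoff.)} Let $X$ be a sum of independent variables with values in $[0,1]$. If $\E X\le u$, then $\Pr(X\ge u+t)\le e^{-t^2/(2u+t)}$. If $\E X=u$, then $\Pr(X\le u-t)\le e^{-t^2/(2u)}$.

(ii) {\rm \cite{T12}.} Let $Y$ be a sum of independent $k\times k$ SPSD matrices of norm at most $\ell$, with $\E Y=I$. Then $\Pr(\lambda_{\min}(Y)\le 1/2)\le ke^{-1/(8\ell)}$.

(iii) {\rm (Warren; see \cite{A95}.)} For $M\ge\nu$, any $M$ real polynomials of degree at most $D$ in $\nu$ variables have at most $(8eDM/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$.
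\end{theorem}

\section{CUR LRA and regularized volume}\label{scur}

Fix a tolerance $\theta>0$ and index sets $\I$ and $\J$, possibly empty. Write $C:=W_{:,\J}$ and $R:=W_{\I,:}$, and call $G:=W_{\I,\J}$ the {\em generator}. Let ${\bf c}_i^T$ be the $i$th row of $C$ and ${\bf r}_j$ the $j$th column of $R$. Define
$$a_i:={\bf c}_i^T(G^TG+\theta^2I)^{-1}{\bf c}_i,\qquad b_j:={\bf r}_j^T(GG^T+\theta^2I)^{-1}{\bf r}_j .$$
Appending row $i$ multiplies the {\em regularized volume} $\det(I+G^TG/\theta^2)$ by $1+a_i$, and appending column $j$ multiplies it by $1+b_j$. Call $G$ {\em dominant} if all $a_i$ and $b_j$ are at most 1. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eqcs}
({\bf c}_i^T{\bf x})^2\le a_i\,(\|G{\bf x}\|^2+\theta^2\|{\bf x}\|^2)\quad\text{for all }{\bf x}.
\end{equation}

We use two nuclei. The {\em canonical nucleus} $U$ is the pseudo inverse of $G$ after its singular values not exceeding $\theta$ have been set to zero. The {\em regularized nucleus} is
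$$\tilde U:=(G^TG+\theta^2I)^{-1}G^T=G^T(GG^T+\theta^2I)^{-1}.$$
Let $e_{ij}$ denote the entries of $W-C\tilde UR$.

\begin{lemma}\label{ledom}
(i) $a_i<1$ for $i\in\I$, and $b_j<1$ for $j\in\J$.

If $G$ is dominant, then furthermore:

(ii) $\|C\tilde UR-CUR\|_C\le\theta$, $\|U\|\le1/\theta$, $\|U{\bf r}_j\|\le\sqrt2$, and $\|U^T{\bf c}_i\|\le\sqrt2$;

(iii) $|e_{ij}|\le\theta$ if $i\in\I$ or $j\in\J$;

(iv) if $|e_{ij}|>2\theta$, then appending $j$ to $\J$ makes $a_i>1$.
\end{lemma}

\begin{proof}
(i) For $i\in\I$ we have ${\bf c}_i{\bf c}_i^T\prec G^TG+\theta^2I$, and likewise for columns.

(ii) Let $G=\sum_k\sigma_k{\bf s}_k{\bf t}_k^T$ be the SVD. Then
$$\sum_k\frac{({\bf c}_i^T{\bf t}_k)^2}{\sigma_k^2+\theta^2}\le a_i\le1,\qquad \sum_k\frac{({\bf s}_k^T{\bf r}_j)^2}{\sigma_k^2+\theta^2}\le b_j\le1 .$$
We have $\tilde U-U=\sum_kd_k{\bf t}_k{\bf s}_k^T/(\sigma_k^2+\theta^2)$, where $d_k=\sigma_k$ for $\sigma_k\le\theta$ and $d_k=-\theta^2/\sigma_k$ otherwise. Since $|d_k|\le\theta$, the Cauchy--Schwarz inequality gives the first bound. The others hold because $\sigma_k^{-2}\le2/(\sigma_k^2+\theta^2)\le\theta^{-2}$ for $\sigma_k>\theta$.

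(iii) If $j\in\J$, then ${\bf r}_j=G{\bf u}$ and $w_{ij}={\bf c}_i^T{\bf u}$ for a coordinate vector ${\bf u}$. Hence $e_{ij}=\theta^2{\bf c}_i^T(G^TG+\theta^2I)^{-1}{\bf u}$ and $|e_{ij}|\le\theta\sqrt{a_i}$. The case $i\in\I$ is symmetric.

(iv) The vector ${\bf y}:=\tilde U{\bf r}_j$ satisfies $\|{\bf r}_j-G{\bf y}\|^2+\theta^2\|{\bf y}\|^2=\theta^2b_j$. Apply (\ref{eqcs}) to the new generator $(G~|~{\bf r}_j)$ and ${\bf x}=(-{\bf y}^T,1)^T$. The new value of $a_i$ is at least $e_{ij}^2/(\theta^2(1+b_j))>1$.
\end{proof}

\section{C--A iterations with tests}\label{sca}

\begin{algorithm}\label{alg1}
{\bf Input:} access to the entries of $W$ and a tolerance $\theta>0$.

Begin with $\I=\J=\emptyset$. Repeatedly perform the first applicable step of the following list.
\begin{enumerate}
\item {\bf Vertical step.} If $\max_ia_i>1$, append to $\I$ an index that maximizes $a_i$.
\item {\bf Horizontal step.} If $\max_jb_j>1$, append to $\J$ an index that maximizes $b_j$.
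\item {\bf Test.} Choose a set of positions. If $|e_{ij}|>2\theta$ at one of them, append this $j$ to $\J$. Otherwise output $C$, $U$, $R$ and stop.
\end{enumerate}
\end{algorithm}

By Lemma \ref{ledom} every appended index is new, and so the algorithm stops. For $\delta,\beta\in(0,1)$ and a probability distribution $\mathcal D$ on the positions, {\em random tests} are defined as follows: the $t$th test draws $\lceil\delta^{-1}\ln(2t^2/\beta)\rceil$ fresh independent positions from $\mathcal D$.

\bigskip
{\bf \large PART II. CUR LRA FOR ARBITRARY MATRICES}

\section{CUR LRA of Arbitrary Matrices: Main Results}\label{smain}

\begin{theorem}[{\bf Main Result 1}]\label{main1}
Apply Algorithm \ref{alg1} with random tests to any $m\times n$ matrix $W$. With probability at least $1-\beta$ the positions at which
$$|(W-CUR)_{ij}|>3\theta$$
have $\mathcal D$-measure at most $\delta$. Furthermore, let $r\ge1$ be any integer such that
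$$\text{(a) }\ \theta\ge2\sigma_{r+1}(W)\qquad\text{or}\qquad\text{(b) }\ \theta\ge300\sqrt r\,\ln(4r)\,\eta_r(W),$$
and write $k:=r\ln(2r)$. Then, for every outcome of the random choices, $CUR$ has rank at most $r$ in case (a) and at most $2r$ in case (b). The algorithm reads $O(k)$ rows, $O(k)$ columns, and $O(k\delta^{-1}\log(2r/\beta))$ other entries. Its arithmetic cost is
$$O\big((m+n)k^2+k^2\delta^{-1}\log(2r/\beta)\big).$$
\end{theorem}

For uniform $\mathcal D$ and $\delta=s/(mn)$ this leaves at most $s$ exceptional entries.

\begin{theorem}[{\bf Main Result 2}]\label{main2}
Let $W$ be any $m\times n$ matrix, $1\le r\le m$, and $\epsilon,\delta,\xi,\beta\in(0,1/2]$. A randomized algorithm outputs CUR LRA of rank at most $r$ such that, with probability at least $1-\beta$,
$$\|W-CUR\|_{F,\delta}^2\le(1+\epsilon)\big(\|W-W_r\|_F^2+\xi\|W\|_F^2\big).$$
It reads $O\big((m+np+\delta^{-1}\log T)\,T\log(2/\beta)\big)$ entries, where
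$$T=O(r\epsilon^{-2}\log(1/\xi)),\qquad p=O(r\log r+r/\epsilon).$$
Its expected arithmetic cost is $m+n+\delta^{-1}$ times a polynomial in $T$ and $\log\frac1{\beta\delta}$.
\end{theorem}

\section{Proof of Main Result 1}\label{sproof1}

Each vertical or horizontal step at least doubles the regularized volume, but a count based on this fact depends on $\|W\|/\theta$. We use instead that every pivot maximizes a linear functional over {\em all} rows or {\em all} columns. This lets us normalize each step separately.

\begin{lemma}\label{lecount}
Let $B$ have $K\ge r$ rows, and let $\sigma_{r+1}(B)\le\theta/2$. Suppose that for $t=1,\dots,K$ there are vectors ${\bf x}_t$ such that the coordinates of ${\bf f}_t:=B{\bf x}_t$ satisfy
\begin{equation}\label{eqf}
f_t(t)=1,\qquad\max_u|f_t(u)|\le1,\qquad\sum_{u<t}f_t(u)^2+\theta^2\|{\bf x}_t\|^2\le1 .
\end{equation}
Then $K<50r\ln(2r)$.
\end{lemma}

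\begin{proof}
Choose a $K\times r$ matrix $P$ with orthonormal columns such that $\|B-PP^TB\|\le\theta/2$, and denote its rows by ${\bf p}_u^T$. Write ${\bf z}_t:=P^T{\bf f}_t$. Then $\|{\bf z}_t\|^2\le K$ and $\|{\bf f}_t-P{\bf z}_t\|\le\theta\|{\bf x}_t\|/2\le1/2$. Therefore ${\bf p}_t^T{\bf z}_t\ge1/2$, and
$$\Big(\sum_{u<t}({\bf p}_u^T{\bf z}_t)^2\Big)^{1/2}\le\Big(\sum_{u<t}f_t(u)^2\Big)^{1/2}+\frac{\theta\|{\bf x}_t\|}2\le\frac{\sqrt5}2 .$$
Let $A_t:=\frac1{4K}I_r+\sum_{u<t}{\bf p}_u{\bf p}_u^T$. Then ${\bf z}_t^TA_t{\bf z}_t\le3/2$, and so
$$\frac{\det A_{t+1}}{\det A_t}=1+{\bf p}_t^TA_t^{-1}{\bf p}_t\ge1+\frac{({\bf p}_t^T{\bf z}_t)^2}{{\bf z}_t^TA_t{\bf z}_t}\ge\frac76 .$$
Since $A_{K+1}=(1+4K)A_1$, we obtain $K\ln(7/6)\le r\ln(1+4K)$.

This inequality fails at the real value $K=50r\ln(2r)$. Indeed there $1+4K\le149r^2$, while $50\ln(7/6)\ln(2r)>5.3+7\ln r>\ln(149r^2)$. It fails for all larger values too, because $K/\ln(1+4K)$ increases.
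\end{proof}

\begin{theorem}\label{thsteps}
Let $K:=\lceil50r\ln(2r)\rceil$. Suppose that $\sigma_{r+1}(B)\le\theta/2$ for every submatrix $B$ of $W$ having at most $K$ rows and at most $2K$ columns. Then, however the test positions are chosen, Algorithm \ref{alg1} performs fewer than $K$ vertical steps, fewer than $K$ horizontal steps, and at most $K$ tests. Its output has rank at most $r$.
\end{theorem}

\begin{proof}
Tests occur only when $G$ is dominant. By Lemma \ref{ledom}(iv), a test that appends a column is immediately followed by a vertical step. Suppose that the number of vertical or of horizontal steps reaches $K$, and consider the first such moment. Then $|\I|\le K$ and $|\J|\le2K$.

Suppose first that there have been $K$ vertical steps. Let $B$ be the current generator, with its rows in the order of their selection. Let the $t$th vertical step choose row $i$. In terms of the quantities just before that step define
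$${\bf x}_t:=a_i^{-1}(G^TG+\theta^2I)^{-1}{\bf c}_i .$$
Then ${\bf c}_i^T{\bf x}_t=1$ and $\|G{\bf x}_t\|^2+\theta^2\|{\bf x}_t\|^2=1/a_i<1$. By (\ref{eqcs}) and the maximality of $a_i$, we have $({\bf c}_{i'}^T{\bf x}_t)^2\le a_{i'}/a_i\le1$ for every row $i'$ of $W$, including those selected later. Extend ${\bf x}_t$ by zeros to the columns appended later. Now (\ref{eqf}) holds, which contradicts Lemma \ref{lecount}.

If there have been $K$ horizontal steps, transpose the argument and let $B$ consist of the transposed columns chosen at these steps. Omitting the columns that came from tests only decreases the sum in (\ref{eqf}).

Thus both counts stay below $K$, and fewer than $K$ tests append a column. Finally $\sigma_{r+1}(G)\le\theta/2$, and so ${\rm rank}(U)\le r$.
\end{proof}

We can now prove Main Result 1. Suppose that before the $t$th test the positions with $|e_{ij}|>2\theta$ have measure greater than $\delta$. The test misses them with conditional probability at most $\beta/(2t^2)$, and these bounds sum to less than $\beta$. Lemma \ref{ledom}(ii) now gives the error bound.

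In case (a) Theorem \ref{thsteps} applies, because passing to a submatrix does not increase singular values. In case (b) apply it with $2r$ in place of $r$, so that $K\le101r\ln(4r)$. A submatrix $B$ of size at most $K\times2K$ differs from a matrix of rank at most $r$ by a matrix $E$ with $\|E\|_F\le\sqrt2K\eta_r(W)$. Hence
$$\sigma_{2r+1}(B)\le\sigma_{r+1}(E)\le\|E\|_F/\sqrt r\le143\sqrt r\,\ln(4r)\,\eta_r(W)\le\theta/2 .$$
This gives the rank and the number of entries read. The arithmetic cost is estimated in Section \ref{scost}.

\begin{remark}
Theorem \ref{thsteps} allows adversarial tests. If a user later meets an entry with error above $3\theta$, the iterations can be resumed with that entry as a test. Fewer than $K$ such corrections can ever occur.
\end{remark}

\section{Proof of Main Result 2}\label{sproof2}

At sublinear cost we cannot sample an entry of a residual $E$ with probability proportional to $E_{ij}^2$. We can do so with $\min\{\theta^2,E_{ij}^2\}$, for a suitable $\theta$, by rejection. The proof shows that such pivots reduce the clipped error until it is as small as the optimal unclipped error.

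\subsection{Clipped errors}

For an $m\times n$ matrix $E$ and $\theta>0$, let $\phi(\theta)$ be the mean of $\min\{1,E_{ij}^2/\theta^2\}$ over all positions. Let $\phi(0)$ be the fraction of nonzero entries. The function $\phi$ is continuous and nonincreasing on $[0,\infty)$ and tends to 0. For $\gamma>0$ define
$$\theta_\gamma:=\min\{\theta\ge0:\phi(\theta)\le\gamma\},\qquad N_\gamma(E):=\sum_{i,j}\min\{\theta_\gamma^2,E_{ij}^2\}=\gamma mn\,\theta_\gamma^2 .$$
The last equation holds because $\phi(\theta_\gamma)=\gamma$ unless $\theta_\gamma=0$. Clearly $N_\gamma(E)$ is nonincreasing in $\gamma$. At most $\gamma mn$ entries exceed $\theta_\gamma$ in modulus, and so $\|E\|_{F,\gamma}^2\le N_\gamma(E)$.

\begin{lemma}\label{leest}
Let $0<\alpha\le1/2$. Draw $\lceil3\alpha^{-2}\gamma^{-1}\ln(2/\zeta)\rceil$ independent uniform positions, and define $\hat\theta$ as $\theta_\gamma$ but with the sample mean $\hat\phi$ in place of $\phi$. With probability at least $1-\zeta$,
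$$\theta_{(1+\alpha)\gamma}\le\hat\theta\le\theta_{(1-\alpha)\gamma}.$$
\end{lemma}

\begin{proof}
At $\theta_{(1-\alpha)\gamma}$ we have $\phi\le(1-\alpha)\gamma$. By Theorem \ref{thknown}(i), $\hat\phi\le\gamma$ there except with probability $\zeta/2$, which gives the upper bound. The lower bound is trivial if $\theta_{(1+\alpha)\gamma}=0$. Otherwise $\phi=(1+\alpha)\gamma$ at this point, and $\hat\phi>\gamma$ there except with probability $\zeta/2$.
\end{proof}

\subsection{The choice of a column space}

Let $\mathcal M$ be the convex set of symmetric $m\times m$ matrices $M$ with $0\prec M\preceq I$ and $\tr(I-M)\le r$. It is a relaxation of the set of projections onto the complements of $r$-dimensional spaces. For an SPSD matrix $A$ let
$$\Psi(A):=\min_{M\in\mathcal M}\big(\tr(AM)-\ln\det M\big).$$
Clearly $\Psi(O)=0$. If $A=\sum_{l=1}^m\lambda_l{\bf v}_l{\bf v}_l^T$ is an eigendecomposition, the minimum is attained at
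\begin{equation}\label{eqM}
M(A):=\sum_l\frac{{\bf v}_l{\bf v}_l^T}{\max\{1,\lambda_l-\omega\}},
\end{equation}
where $\omega\ge0$ is the least value for which this matrix lies in $\mathcal M$. Indeed, by Hadamard's bound, (\ref{eqM}) minimizes $\tr((A-\omega I)M)-\ln\det M$ over $0\prec M\preceq I$, and the trace constraint is tight if $\omega>0$. The range of $I-M(A)$ lies in the range of $A$.

\begin{lemma}\label{lepot}
Let $M_0=M(A)$ and ${\bf g}^TM_0{\bf g}=1$. Then
$$\Psi(A+\epsilon{\bf gg}^T)\ge\Psi(A)+\ln(1+\epsilon).$$
\end{lemma}

\begin{proof}
Let $M\in\mathcal M$. Optimality of $M_0$ gives $\tr((A-M_0^{-1})(M-M_0))\ge0$. With $B:=M_0^{-1}+\epsilon{\bf gg}^T$ this implies
$$\tr((A+\epsilon{\bf gg}^T)M)\ge\tr(AM_0)+\tr(BM)-m\ge\tr(AM_0)+\ln\det(BM).$$
Subtract $\ln\det M$ and use $\det B=(1+\epsilon)/\det M_0$.
\end{proof}

\subsection{The choice of rows}

The next lemma combines standard techniques (cf.\ \cite{WK08}, \cite{CM17}).

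\begin{lemma}\label{lerows}
Let $M\in\mathcal M$ and $p:=\lceil8r\ln(2r)+8r/\epsilon\rceil$. From at most $p$ rows of $W$ one can compute a random matrix $L$ of rank at most $r$, with range in the range of $I-M$, such that for every column ${\bf w}_j$ of $W$
$$\E\|(W-L)_{:,j}\|^2\le(1+\epsilon)\,{\bf w}_j^TM{\bf w}_j .$$
\end{lemma}

\begin{proof}
The eigenvalues of $I-M$ lie in $[0,1]$ and sum to at most $r$. Lay them end to end as half-open intervals. Select those that meet $x+\mathbb Z$, for uniform $x\in[0,1)$. The selected eigenvectors form a matrix $V$ with $q\le r$ orthonormal columns, and $\E VV^T=I-M$. If $q=0$, let $L=O$.

Otherwise draw $p$ independent rows with probabilities $\pi_i=\|V_{i,:}\|^2/q$. Let $S$ be the $p\times m$ matrix that selects them and scales them by $(p\pi_i)^{-1/2}$. Repeat the draw until $V^TS^TSV\succeq I/2$. By Theorem \ref{thknown}(ii), with $\ell=q/p$, each draw succeeds with probability at least $1/2$. Let $L:=V(SV)^+SW$.

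Fix $V$ and write ${\bf z}:=(I-VV^T){\bf w}_j$. Then
$$\|(W-L)_{:,j}\|^2=\|{\bf z}\|^2+\|(SV)^+S{\bf z}\|^2\le\|{\bf z}\|^2+4\|V^TS^TS{\bf z}\|^2 .$$
For a single draw, $V^TS^TS{\bf z}$ is an average of $p$ independent vectors having mean $V^T{\bf z}=0$ and second moment at most $q\|{\bf z}\|^2$. Conditioning on success at most doubles the second moment of this average. Thus the expected squared error is at most $(1+8q/p)\|{\bf z}\|^2$. It remains to average over $V$.
\end{proof}

\subsection{The algorithm and its correctness}

We prove Main Result 2 with the factor $1+16\epsilon$; then one replaces $\epsilon$ by $\epsilon/16$. Let $T:=\lceil8\epsilon^{-2}(1+r\ln(1/\xi))\rceil$.

\begin{algorithm}\label{alg2}
Perform $\lceil\log_2(2/\beta)\rceil$ independent runs. A run begins with $A=O$ and repeats the following loop for $t=1,\dots,T$.
\begin{enumerate}
\item Let $M_t:=M(A)$. Compute a candidate $L_t$ by Lemma \ref{lerows}, and write $E_t:=W-L_t$.
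\item Compute $\hat\theta_t$ for $E_t$ by Lemma \ref{leest}, with $\gamma=\delta/8$, $\alpha=1/2$, and $\zeta=1/(8T)$. If $\hat\theta_t=0$, end the run.
\item Draw uniform positions $(i,j)$, accepting each with probability $\min\{1,(E_t)_{ij}^2/\hat\theta_t^2\}$, until one is accepted. End the run if $\lceil16\delta^{-1}\ln(8T)\rceil$ positions have been rejected.
\item Read the column ${\bf w}_j$ of the accepted position. Add $\epsilon\,{\bf w}_j{\bf w}_j^T/({\bf w}_j^TM_t{\bf w}_j)$ to $A$.
\end{enumerate}
Finally apply Lemma \ref{leest} to the residuals of all $h$ candidates, with one fresh sample and with $\gamma=\delta/2$, $\alpha=\epsilon$, $\zeta=\beta/(2h)$. Output a candidate having the least $\hat\theta$.
\end{algorithm}

A zero column has zero residual and is never accepted. Every candidate has the form $CUR$, where $C$ consists of the columns read earlier in its run and $R$ of its sampled rows.

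Assume $W\ne O$ and write $\tau^2:=\|W-W_r\|_F^2+\xi\|W\|_F^2$. Let $\Pi$ project onto the span of $r$ leading left singular vectors of $W$. The matrix $M_*:=I-(1-\xi)\Pi$ lies in $\mathcal M$ and satisfies
$$-\ln\det M_*=r\ln(1/\xi),\qquad\sum_j{\bf w}_j^TM_*{\bf w}_j\le\tau^2 .$$

Fix a run, and let $F_t:=\sum_{i,j}\min\{\hat\theta_t^2,(E_t)_{ij}^2\}$. Call loop $t$ {\em bad} if it accepts a position and $F_t>(1+4\epsilon)\tau^2$. Let $\nu\le T$ be the number of consecutive bad loops at the beginning of the run. For nonzero columns write $x_{tj}:={\bf w}_j^TM_*{\bf w}_j/{\bf w}_j^TM_t{\bf w}_j$, and let $X_t$ be this ratio for the column accepted in loop $t$. Apply Lemma \ref{lepot} $\nu$ times, and bound $\Psi$ from above by substituting $M_*$. For every outcome we obtain
\begin{equation}\label{eqpath}
\nu\ln(1+\epsilon)\le\epsilon\sum_{t\le\nu}X_t+r\ln(1/\xi).
\end{equation}

Condition on the first $t-1$ loops, all of them bad. Given also $L_t$, $\hat\theta_t$, and that a position is accepted, column $j$ is chosen with probability
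$$F_t^{-1}\sum_i\min\{\hat\theta_t^2,(E_t)_{ij}^2\}\le F_t^{-1}\|(E_t)_{:,j}\|^2 .$$
Hence, conditionally on those $t-1$ loops, Lemma \ref{lerows} gives
$$\E\big[X_t\,{\bf 1}(\nu\ge t)\big]\le\frac{\sum_jx_{tj}\,\E\|(E_t)_{:,j}\|^2}{(1+4\epsilon)\tau^2}\le\frac{1+\epsilon}{1+4\epsilon}\le1-\epsilon .$$
Consequently $\E\sum_{t\le\nu}X_t\le(1-\epsilon)(1+\E\nu)$. Take expectations in (\ref{eqpath}) and use $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$. This yields
$$\frac{\epsilon^2}2\,\E\nu\le1+r\ln(1/\xi),\qquad\text{and so}\qquad\Pr(\nu=T)\le1/4 .$$

Except with probability $1/8$, all estimates of stage 2 satisfy $\theta_{\delta/4}\le\hat\theta_t\le\theta_{\delta/16}$. For such an estimate $F_t\ge N_{\delta/4}(E_t)$. If it is positive, each trial of stage 3 succeeds with probability $\phi(\hat\theta_t)\ge\delta/16$. So the probability that stage 3 ends the run after such an estimate is at most $1/8$.

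Thus, with probability at least $1/2$, we have $\nu<T$ and neither kind of failure occurs. Then loop $\nu+1$ either has $\hat\theta_{\nu+1}=0$ or accepts a position without being bad. In both cases
\begin{equation}\label{eqgood}
N_{\delta/4}(E_{\nu+1})\le F_{\nu+1}\le(1+4\epsilon)\tau^2 .
\end{equation}

Some run therefore produces a candidate satisfying (\ref{eqgood}), except with probability $\beta/2$. Except with probability $\beta/2$ again, the final estimates satisfy
$$\frac{N_\delta(E)}{1+\epsilon}\le\frac\delta2\,mn\,\hat\theta^2\le\frac{N_{\delta/4}(E)}{1-\epsilon}$$
for the residuals $E$ of all candidates. Then the residual of the output satisfies
$$\|E\|_{F,\delta}^2\le N_\delta(E)\le\frac{(1+\epsilon)(1+4\epsilon)}{1-\epsilon}\,\tau^2\le(1+16\epsilon)\tau^2 .$$

\section{Complexity Analysis}\label{scost}

Algorithm \ref{alg1} is Gaussian elimination with diagonal pivots applied to
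$$\begin{pmatrix}\theta I_m&W\\-W^T&\theta I_n\end{pmatrix}.$$
Indeed, eliminate the indices $\I$ of the first block and $\J$ of the second. Block inversion shows that the Schur complement has diagonal entries $\theta(1+a_i)$ and $\theta(1+b_j)$ and has entries $e_{ij}$ in its upper right block, for $i\notin\I$ and $j\notin\J$. By Lemma \ref{ledom} no other values are needed.

Store the diagonal and the computed parts of the triangular factors. Each of the $O(k)$ pivots then needs one row or column of $W$ and $O((m+n)k)$ operations. Each tested position needs one entry and $O(k)$ operations. The canonical nucleus is computed once, by the SVD of $G$. This completes the proof of Main Result 1.

A loop of Algorithm \ref{alg2} reads one column, $p$ rows, and $O(\delta^{-1}\log T)$ other entries. The final sample has size $O(\epsilon^{-2}\delta^{-1}\log(T/\beta))$, which is within the stated bound. The matrices $A$, $I-M_t$, and $L_t$ have rank at most $T$ and are kept in factored form. The number $\omega$ of (\ref{eqM}), if positive, is a root of a secular equation with at most $T$ terms, that is, an eigenvalue of a symmetric matrix of size at most $T$. Each $\hat\theta$ is found by sorting the sample. This completes the proof of Main Result 2.

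\bigskip
{\bf \large PART III. EXTENSIONS AND APPLICATIONS}

\section{Fixed Tests and Incoherent Inputs}\label{sdet}

One set of test positions can serve all inputs of a given size. The counting argument follows \cite{SAJ04}.

\begin{corollary}\label{codet}
For all $m$, $n$, $r$, and $\delta$ there is a set $\Omega$ of $O((m+n)r\delta^{-1}\log(2mn))$ positions with the following property. Let Algorithm \ref{alg1} use $\Omega$ in every test. Then for all $W$ and $\theta$ satisfying condition (b) of Theorem \ref{main1} it reads $\Omega$ and $O(r\log(2r))$ rows and columns, and its error exceeds $4\theta$ at no more than $\delta mn$ entries.
\end{corollary}

\begin{proof}
The entries of a matrix $Z$ of rank at most $3r$ are quadratic polynomials in $\nu=(m+n)\min\{3r,m,n\}\le2mn$ variables. Apply Theorem \ref{thknown}(iii) to the polynomials $Z_{ij}\pm1$. It shows that there are at most $(32e\,mn)^\nu$ sets of the form $\{(i,j):|Z_{ij}|>1\}$. By the union bound, a random set $\Omega$ of the stated size meets, with positive probability, all such sets having more than $\delta mn$ elements. Fix such a set $\Omega$. By scaling, any positive threshold can replace 1.

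Let $A$ have rank at most $r$ and $\|W-A\|_C=\eta:=\eta_r(W)$. The matrix $A-CUR$ has rank at most $3r$ and is bounded by $3\theta+\eta$ on $\Omega$. Hence it is so bounded at all but $\delta mn$ positions, and there the error is at most $3\theta+2\eta\le4\theta$.
\end{proof}

For incoherent inputs the exceptional entries are harmless, and the coherence does not multiply $m+n$ in the cost. For the noiseless case compare \cite{RP20}.

\begin{corollary}
Let $A$ have rank $r$ and $\|W-A\|_C\le\eta$. Suppose that the matrices of its $r$ left and right singular vectors have squared row norms at most $\mu_1r/m$ and $\mu_2r/n$. Run Algorithm \ref{alg1} with $\theta\ge300\sqrt r\ln(4r)\eta$, uniform random tests, and $\delta=1/(2\mu_1\mu_2r^2)$. It reads $\tilde O((m+n)r+\mu_1\mu_2r^3)$ entries, and $\|W-CUR\|_F\le5\theta\sqrt{mn}$ with probability at least $1-\beta$.
\end{corollary}

\begin{proof}
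Write $Z:=A-A_{:,\J}UA_{\I,:}$. Since $|\I|,|\J|\le202r\ln(4r)$, the rows of $C-A_{:,\J}$ and the columns of $R-A_{\I,:}$ have norms at most $\theta/20$. By Lemma \ref{ledom}(ii),
$$\|W-CUR-Z\|_C\le\eta+2\sqrt2\,\theta/20+\theta/400\le\theta/6 .$$
The row and column spaces of $Z$ lie in those of $A$, and so $Z_{ij}^2\le\mu_1\mu_2r^2\|Z\|_F^2/(mn)$. Thus any $\delta mn$ entries carry at most half of $\|Z\|_F^2$. By Theorem \ref{main1}, with probability at least $1-\beta$ we have $\|Z\|_F\le\sqrt{2mn}\cdot19\theta/6$. The claim follows.
\end{proof}

\section{Superfast Multipole Method}\label{sfmm}

FMM partitions an $n\times n$ matrix into {\em near blocks}, which are stored, and {\em far blocks}, which are replaced by LRA. Let the near blocks have $D$ entries overall. Let the far blocks have sizes $m_b\times n_b$, and write $P:=\sum_b(m_b+n_b)$. If the far blocks have rank $O(r)$, multiplication by a vector takes $O(D+rP)$ operations.

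For the HSS matrices of \cite{LPS19}, the far blocks are the off-diagonal blocks of a balanced binary partition. Then $D=O(nr)$ and $P\le2n\lceil\log_2n\rceil$. If a matrix is within $\eta$ of an $r$-HSS matrix in the Chebyshev or spectral norm, every far block has $\eta_r\le\eta$.

\begin{theorem}\label{thfmm}
Fix such a partition of an $n\times n$ matrix $W$, and let $s\ge1$.

(i) Suppose that every far block has $\eta_r\le\eta$, for a given $\eta>0$. By reading $D+\tilde O(rP(1+P/s))$ entries and performing $D+\tilde O(r^2P(1+P/s))$ operations one can compute a matrix $H$ whose far blocks have rank at most $2r$ and such that, with probability at least $1-\beta$,
$$|(W-H)_{ij}|\le\eta':=900\sqrt r\,\ln(4r)\,\eta$$
at all but $s$ positions. In this event there is a set of at least $n-s$ indices $i$ such that $|(W{\bf v}-H{\bf v})_i|\le\eta'\|{\bf v}\|_1$ for all vectors ${\bf v}$.

(ii) Let $W$ be arbitrary, and let $\Delta$ be its Frobenius distance from the matrices whose far blocks have rank at most $r$. At expected cost $D+P(1+P/s)\cdot{\rm poly}(r,1/\epsilon,\log\frac n{\beta\xi})$ one can compute such a matrix $H$ for which, with probability at least $1-\beta$,
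$$\|W-H\|_{F,s/n^2}^2\le(1+\epsilon)(\Delta^2+\xi\|W\|_F^2).$$
\end{theorem}

\begin{proof}
Read the near blocks and those far blocks that have at most $r$ rows or columns. To each other block apply Main Result 1, with uniform tests and $\theta=\eta'/3$, or Main Result 2. Use the failure probability $\beta/n^2$ and
$$\delta_b:=\min\Big\{\frac12,\ \frac{s(m_b+n_b)}{Pm_bn_b}\Big\}.$$
The number of exceptional entries is at most $\sum_b\delta_bm_bn_b\le s$, and they lie in at most $s$ rows. Since $1/\delta_b\le2+(m_b+n_b)P/(4s)$, the costs add up as stated. In claim (ii) the optimal squared errors of the far blocks add up to $\Delta^2$.
\end{proof}

For HSS matrices and $s=\delta n$, claim (i) reads $\tilde O(nr/\delta)$ entries. This is optimal for $\delta n$ exceptional entries, up to logarithms. To see this, place a hard input of rank $r$ from the Appendix in the largest off-diagonal block.

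\appendix
\section{Appendix: Families of hard inputs}

Let $n$, $p$, and $g$ be powers of 2 with $p\le n$ and $16\le g\le n^2/p$. Cut an $n\times n$ array into $p$ horizontal strips of equal height, and cut every strip in the same way into $g$ congruent rectangles, called {\em cells}. Let $\mathcal H(p,g)$ be the family of matrices that have one cell of ones in each strip and zeros elsewhere. They have rank at most $p$. If $p=n$, they have rank at most $g$.

\begin{theorem}
Let a randomized algorithm read at most $pg/16$ entries. For some input from $\mathcal H(p,g)$, with probability at least $1/2$, its output has error at least $1/2$ at more than $n^2/(4g)$ entries.
\end{theorem}

\begin{proof}
Choose the filled cells independently and uniformly. By averaging we may assume that the algorithm is deterministic. Round its output to zeros and ones. Call a strip {\em recovered} if it then has fewer than $a:=n^2/(pg)$ wrong entries, where $a$ is the area of a cell.

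In at most $p/8$ strips does the algorithm touch more than $g/2$ cells. A query to one of the first $g/2$ cells touched in a strip discovers its filled cell with conditional probability at most $2/g$. So the expected number of such discoveries is at most $p/8$.

In any other strip, given all answers, the filled cell is uniform among at least $g/2$ cells. Two choices differ at $2a$ entries, and so the strip is recovered for at most one choice. This has probability at most $2/g\le1/8$.

Thus at most $3p/8$ strips are recovered in expectation. With probability at least $1/2$ fewer than $3p/4$ are, which leaves more than $pa/4$ wrong entries.
\end{proof}

The inputs can be scaled beyond any tolerance. We obtain three lower bounds for algorithms that are accurate at all but $\delta n^2$ entries with probability above $1/2$.

(i) Take $p=r$ and $g=1/(4\delta)$. More than $r/(64\delta)$ entries must be read, even for inputs of rank at most $r$.

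(ii) Take $p=n$ and $g=r\ge16$. More than $nr/16$ entries must be read if $\delta\le1/(4r)$.

(iii) Take $p=n$ and $g=\sqrt n$. By Hoeffding's inequality for random sign vectors, there are $g$ unit vectors in $\mathbb R^r$ whose pairwise inner products have modulus at most $\sqrt{2\ln(n)/r}$. Assign one of them to each group of columns, and to each row the vector of its filled group. The inner products show that $\eta_r(W)\le\sqrt{2\ln(n)/r}$. Hence an algorithm that reads at most $n^{3/2}/16$ entries has, on some input and with probability at least $1/2$, errors of at least $\sqrt{r/(8\ln n)}\,\eta_r(W)$ at more than $n^{3/2}/4$ positions. For $r\le n^{0.49}$ the factor $\sqrt r$ of Main Result 1 is therefore optimal up to logarithms. Nearly orthogonal vectors play the same role for regression in \cite{WY23}.

\medskip
Our last result shows that Corollary \ref{codet} is optimal up to a logarithmic factor.

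\begin{theorem}
Let a deterministic algorithm read at most $Q$ entries of an $n\times n$ matrix, where $rn/2\le Q\le n^2/4$. For any tolerance there is an input of rank at most $r$ on which its error exceeds the tolerance at $rn^3/(16Q)$ or more entries.
\end{theorem}

\begin{proof}
Run the algorithm on the zero matrix. At least $n/2$ rows receive at most $2Q/n$ queries each. Among them choose $r$ disjoint groups of $\lfloor n^2/(4Q)\rfloor\ge n^2/(8Q)$ rows. A group receives at most $n/2$ queries, and so it has at least $n/2$ unread columns. Fill these $r$ unread rectangles with a large constant. The resulting matrix has rank at most $r$, and the output does not change.
\end{proof}

\end{document}
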